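\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A.\arabic{applem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\Large\bfseries On the Optimal Condition for Exact Change-Point Recovery in High Dimension, Low Sample Size Data\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Distance-based methods locate a change-point exactly from a few high-dimensional observations if the change alters many one-dimensional marginals. We replace this sufficient condition by one that is essentially necessary. The coordinates may form independent blocks of bounded size, with unknown membership and arbitrary unknown laws on both sides of the change. We define an explicit divergence, and a single method that recovers the change-point once the divergence of the discretised data exceeds a power of the sample size. Conversely, when blocks and coordinates are sampled at random, no method succeeds if the divergence is small. In that model, for finitely valued data and fixed sample size, our method is consistent whenever any method is, at the price of one extra observation. For every fixed collection of block laws with positive densities, we also find the critical sample size $c_*\log d$ in dimension $d$, with its exact constant.
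\end{quotation}

\section{Introduction}

Locating the time at which a sequence changes its distribution is one of the oldest tasks of statistical inference. Suppose that $\Z_1,\ldots,\Z_n$ are independent $d$-dimensional vectors, the first $\tau$ with law $F_1$ and the others with law $F_2$. One wants to test the hypothesis $H_0:F_1=F_2$ and, when it fails, to find $\tau$. We study this problem for high dimension, low sample size (HDLSS) data, where $d\to\infty$ while $n$ is fixed or grows slowly.

General nonparametric methods use energy distances (Matteson and James, 2014), graphs (Chen and Zhang, 2015) or kernels (Arlot et al., 2019). Our starting point is the work of Ghoshal, Banerjee and Ghosh (2025), cited below as GBG. Their Theorems 2 and 3 show that a scan of average pairwise distances finds $\tau$ exactly, with $n$ fixed, if the coordinates are weakly dependent and the change affects location, scale or the one-dimensional marginals on average. By their Theorem 5, for independent coordinates it suffices that the marginal energy distances sum to more than order $\sqrt d$. For changes that preserve the marginals, they suggest distances between blocks of coordinates and leave the choice of blocks open. Zhu and Shao (2021) had asked whether anything beyond the marginals can be detected with a limited sample.

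Several other works address the high-dimensional problem. Ghoshal, Dawn, Roy and Ghosh (2026) attain the minimax rates for mean and scale changes with $n$ fixed. Ray Choudhury and Xie (2026) compare marginals without moment conditions. Chakraborty et al.\ (2021) compare prespecified groups of coordinates, and Dawn et al.\ (2025) pair coordinates by their estimated dependence. Luo et al.\ (2026) localise changes in joint moments of any fixed order, with segments of length at least of order $d$.

The closest lower bounds concern hidden matchings. Bai and Hsing (2005) and Jiao et al.\ (2025) determine when two unmatched samples with a known joint law can be told apart from independent samples. Villani and Yang (2026) and Wang and Hu (2026) study multiway matchings. These papers recover a matching or test it against an unstructured null. A change-point problem requires comparing two distributions that both contain hidden dependence. The first example below is of this kind.

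\begin{example}\label{ex:spin}
The coordinates form independent triples in unknown positions. Each triple takes the value $y\in\{-1,1\}^3$ with probability
\[
\tfrac18\{1+a(y_1y_2+y_1y_3+y_2y_3)\pm b\,y_1y_2y_3\},\qquad a\ge0,\quad b>0,\quad a+b<1,
\]
with the plus sign before the change and the minus sign after it. No marginal of dimension one or two changes, so the conditions of GBG fail.
\end{example}

\begin{example}\label{ex:shift}
The coordinates are independent standard normal variables, and $\lfloor d^\beta\rfloor$ of them shift by one, where $0<\beta<1/2$. This is Example 5 of GBG, whose guarantee needs $n\gg d^{1-2\beta}$.
\end{example}

We construct one method that attains the smallest possible sample size, to first order, in both examples and in a general class of block models. Section 2 defines it. Section 3 gives its consistency condition, compares this with the condition of GBG, proves a converse, and computes the critical sample size. Section 4 discusses limitations. The proofs are in the Appendix.

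\section{The proposed method}

Arrange the observations as the rows of an $n\times d$ matrix. We measure the distance between two observations by how much the empirical cumulants of the columns change when these two rows are exchanged. The only input is an upper bound $k$ on the block size.

For $L\ge1$, cut the real line at the multiples of $2^{-L}$ in $[-L,L]$, and let $A_L$ be the set of cells. Replacing each entry by its cell makes each column an element of $\Omega=A_L^n$. A \emph{tuple} is an element $\x=(x_1,\ldots,x_j)$ of $\Omega^j$ with $1\le j\le k$. Its subtuples are $\x_S=(x_l)_{l\in S}$ for nonempty $S\subseteq\{1,\ldots,j\}$. A sum over $\pi$ runs over all partitions of $\{1,\ldots,j\}$. Let $N(\x)$ count the ordered $j$-tuples of distinct coordinates whose columns are $x_1,\ldots,x_j$.

A \emph{split} is an unordered partition of $\{1,\ldots,n\}$ into two nonempty sets. Write $\sigma_t$ for the split after time $t$. Given two splits $\sigma$ and $\tilde\sigma$, let $\Gamma$ be the group of row permutations that preserve each part of both. It acts on tuples by permuting the entries of all their columns simultaneously. An orbit is determined by letter counts in at most four groups of rows, so there are at most
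\[
M_L=k(n+1)^{4|A_L|^k}
\]
orbits. Let $\bar N(\x)$ be the average of $N$ over the orbit of $\x$, and let $u(\x)$ be the reciprocal of the size of that orbit. Define
\begin{equation}\label{eq:khat}
\hat\kappa(\x)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\bar N(\x_S),\qquad
w(\x)=\sum_\pi\prod_{S\in\pi}(\bar N+u)(\x_S).
\end{equation}
Write $\x^{ii'}$ for $\x$ with rows $i$ and $i'$ exchanged, and put
\[
D_{L,j}(i,i')=\sum_{\x\in\Omega^j}\frac{\{\hat\kappa(\x)-\hat\kappa(\x^{ii'})\}^2}{w(\x)+w(\x^{ii'})},\qquad
\varphi(i,i')=\sup_{L\ge1}M_L^{-4k}\max_{j\le k}D_{L,j}(i,i')^{1/j}.
\]
The dissimilarity $\varphi$ is finite. Indeed $|\hat\kappa|\le k!\,w$, so for a constant $C$ depending only on $k$,
\begin{equation}\label{eq:crude}
D_{L,j}(i,i')\le k!\sum_{\x\in\Omega^j}|\hat\kappa(\x)-\hat\kappa(\x^{ii'})|\le Cd^j .
\end{equation}

We say that $\sigma$ \emph{beats} $\tilde\sigma$ if the minimum of $\varphi$ over the pairs separated by $\sigma$ exceeds its minimum over the pairs separated by $\tilde\sigma$. Both minima use the same $\varphi$, so two splits cannot beat each other. The estimate $\widehat T$ is the $t$ for which $\sigma_t$ beats every other $\sigma_{t'}$. We set $\widehat T=0$ if there is none. Estimation by pairwise contests goes back to Le Cam and Birg\'e (see Birg\'e, 2006).

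For the test, consider all splits with part sizes $t$ and $n-t$, including $\sigma_t$. Let $p_t$ be the proportion of them that $\sigma_t$ does not beat. We reject $H_0$ if $\min_tp_t\le\alpha/(2n)$.

\begin{lem}\label{lem:level}
If $\Z_1,\ldots,\Z_n$ are exchangeable, the test rejects with probability at most $\alpha$.
\end{lem}

This holds for every $n$ and $d$, under any dependence among the coordinates.

\section{High-dimensional behaviour of the method}

We work under the following assumption.
\begin{enumerate}
\item[(A1)] The coordinates are divided into $s$ blocks of size at most $k$. The \emph{type} of a block consists of its size $j$ and two laws on $\R^j$. The types are either fixed or drawn independently at random. Given the types, $F_1$ is the product of the first laws and $F_2$ is the product of the second laws.
\end{enumerate}
The blocks and their types are unknown. They may depend on $n$ and $d$, and no moments are assumed.

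Let $\kappa(\x)$ be the expected number of ordered tuples of distinct coordinates \emph{from a single block} whose columns are $\x$. Put $\kappa'(\x)=\kappa(\x^{\tau,\tau+1})$ and, with $0/0=0$, define
\begin{equation}\label{eq:I}
\rho(\x)=\sum_\pi\prod_{S\in\pi}(\kappa+\kappa')(\x_S),\qquad
\I_L=\sum_{j=1}^k\sum_{\x\in\Omega^j}\frac{\{\kappa(\x)-\kappa'(\x)\}^2}{\rho(\x)}.
\end{equation}
The numerator is the signal carried by true blocks. The denominator counts all the ways in which the same columns can be assembled from pieces of blocks.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $k$, with the following property. Suppose that (A1) holds and that $\I_L\ge C(M_L^2/\eta)^{3k^2}$ for some $L\ge1$ and $\eta\in(0,1)$. Then
\begin{enumerate}
\item[(a)] $\P(\widehat T=\tau)\ge1-3n\eta$.
\item[(b)] If $\binom n\tau\ge8n/\alpha$, then $H_0$ is rejected with probability at least $1-12n\eta/\alpha$.
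\end{enumerate}
\end{thm}

For fixed $n$, both probabilities tend to one as soon as $\I_L\to\infty$ for some fixed $L$. For growing $n$, it suffices that $\I_L/n^{a_0}\to\infty$, where $a_0$ depends only on $k$ and $L$. With $\alpha=0.05$, the condition in (b) holds for $n=14$ and $\tau=7$.

\subsection{Changes in one-dimensional marginals}

For nonrandom $F_1$ and $F_2$, let
\[
\mathcal E_L=\sum_{q=1}^d\sum_{B\in A_L}\{F_1(Z^{(q)}\in B)-F_2(Z^{(q)}\in B)\}^2 .
\]
This is the sum of the marginal energy distances of the discretised data under the discrete metric.

\begin{lem}\label{lem:marg}
If (A1) holds with fixed types and $2\le\tau\le n-2$, then $\I_L\ge\mathcal E_L^2/(8d)$.
\end{lem}

Theorem~\ref{thm:main} therefore covers the range $\mathcal E_L\gg\sqrt d$, which is the discretised form of the sparse-signal condition of GBG. For dense marginal changes, the method needs no block structure.

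\begin{thm}\label{thm:weak}
Let $n$ be fixed and $2\le\tau\le n-2$. Suppose that, under $F_1$ and under $F_2$,
\[
\sum_{q,q'}\big|\mathrm{Cov}\big(1\{Z^{(q)}\in B\},1\{Z^{(q')}\in B'\}\big)\big|=o(d^2)
\]
for every pair of intervals $B,B'$. If $\liminf\mathcal E_L/d>0$ for some $L$, then as $d\to\infty$,
\begin{enumerate}
\item[(a)] $\P(\widehat T=\tau)\to1$.
\item[(b)] If $\binom n\tau\ge8n/\alpha$, then $H_0$ is rejected with probability tending to one.
\end{enumerate}
\end{thm}

This is the counterpart of Theorems 2 and 3 of GBG, with weak dependence stated for indicators instead of coordinatewise distances. Its signal condition holds whenever the marginals are tight and a positive fraction of them move by a fixed amount in the L\'evy metric.

\subsection{Can another method do better?}

A converse needs a model in which the positions of the blocks carry no information. We use the following special case of (A1).
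\begin{enumerate}
\item[(A2)] The $s$ types are drawn independently from a common distribution, which is arbitrary and may depend on $s$ and $n$. Each coordinate is then deleted independently with a fixed probability $\varepsilon\in(0,1)$, and the remaining coordinates are listed in uniformly random order. The block laws have densities with respect to powers of a $\sigma$-finite measure $\mu$ on $\R$.
\end{enumerate}
Here $\kappa$ refers to the blocks after deletion, and $d$ denotes the expected dimension. Let $\I$ be \eqref{eq:I} for the undiscretised data, with densities and integrals in place of counts and sums. If the entries take values in a fixed finite set, then $\I_L=\I$ for all large $L$.

The number $\varepsilon$ may be arbitrarily small, but it cannot be zero in general. If $a=0$ and $b=1$ in Example~\ref{ex:spin} and the number of triples is odd, the product of all coordinates reveals the change, although $\I\to0$ for fixed $n$.

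\begin{thm}\label{thm:lower}
Assume (A2). Let $\delta_{n,\tau}$ be the total variation distance between the law of the data and its image under the exchange of rows $\tau$ and $\tau+1$.
\begin{enumerate}
\item[(a)] $\delta_{n,\tau}\le C\sqrt\I$, where $C$ depends only on $k$ and $\varepsilon$.
\item[(b)] If $n$ is fixed, the entries take values in a fixed finite set, and $\I$ stays bounded, then $\limsup\delta_{n,\tau}<1$.
\item[(c)] A test with level $\alpha$ for exchangeable data has power at most $\alpha+n\delta_{n,\tau}$. If $2\le\tau\le n-2$, the laws of $n-1$ observations with change-points $\tau-1$ and $\tau$ are within total variation distance $\delta_{n,\tau}$.
\end{enumerate}
\end{thm}

These bounds apply even to methods that know the distribution of the types. Comparison with such a label-blind oracle is in the spirit of competitive testing (Acharya et al., 2011). For finitely valued data, Theorems~\ref{thm:main} and \ref{thm:lower} show that the single number $\I$ decides the problem, up to a factor polynomial in $n$ and free of $d$. For fixed $n$, the only remaining loss is one observation.

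\begin{cor}\label{cor}
Assume (A2), with $n$ fixed, $2\le\tau\le n-2$ and entries in a fixed finite set. Suppose that some estimator based on $n-1$ observations finds the change-point with probability tending to one, both when it is $\tau-1$ and when it is $\tau$. Then $\I\to\infty$, and with $n$ observations $\P(\widehat T=\tau)\to1$.
\end{cor}

\subsection{How fast must the sample size grow with the dimension?}

Now let $n\to\infty$ and $\tau/n\to\theta\in(0,1)$, and put $\theta_1=\theta$, $\theta_2=1-\theta$. The \emph{pattern} of an ordered $j$-tuple of distinct coordinates from one block is its pair of laws before and after the change. A pattern is \emph{changed} if these two laws differ.
\begin{enumerate}
\item[(A3)] The patterns form a fixed finite set, and at least one is changed. Each pattern $e$ of size $j$ has strictly positive densities $p_{1,e},p_{2,e}$ with respect to $\mu^{\otimes j}$, for a fixed probability measure $\mu$. The expected number of tuples with pattern $e$ is $m_e=d^{\beta_e+o(1)}$, where $0<\beta_e\le1$.
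\end{enumerate}
This allows sparse and dense changes of every order, in the presence of dependence that does not change.

A \emph{decoy} $z$ of size $j$ is a partition $\pi$ of $\{1,\ldots,j\}$ together with a pattern $e_S$ of size $|S|$ for each $S\in\pi$. Every pattern is thus a decoy with one part. Put
\[
p_{i,z}(y)=\prod_{S\in\pi}p_{i,e_S}(y_S),\qquad m_z=\prod_{S\in\pi}m_{e_S},\qquad\beta_z=\sum_{S\in\pi}\beta_{e_S}.
\]
For a pattern $e$ of size $j$ and a probability vector $\lambda$ on the decoys of size $j$, define
\[
\Lambda_e(\lambda)=\sum_{i=1}^2\theta_i\log\int p_{i,e}^2\prod_zp_{i,z}^{-\lambda_z}\,d\mu^{\otimes j}\in[0,\infty].
\]
With the convention $0/0=0$, let
\begin{equation}\label{eq:cstar}
c_e=\sup_\lambda\frac{\big(\sum_z\lambda_z\beta_z-2\beta_e\big)_+}{\Lambda_e(\lambda)},\qquad c_*=\min_{e\text{ changed}}c_e .
\end{equation}

\begin{thm}\label{thm:sharp}
Assume (A1) and (A3), and let $n,d\to\infty$ with $\tau/n\to\theta$. Then $c_*<\infty$, and the following hold.
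\begin{enumerate}
\item[(a)] If $n/\log d\to c\in(c_*,\infty)$, then $\P(\widehat T=\tau)\to1$ and the power of the test tends to one.
\item[(b)] The same conclusion holds for every $n\to\infty$ with $n=O(\log d)$, however slow, if a changed pattern of size at most two has $m_e\asymp d$.
\item[(c)] If (A2) holds and $\limsup n/\log d<c_*$, every test with level $\alpha$ under $H_0$ has power at most $\alpha+o(1)$. Moreover, for some $\gamma>0$, the laws of the data with change-points $\tau$ and $\tau+\lfloor\gamma n\rfloor$ are at total variation distance $o(1)$.
\end{enumerate}
\end{thm}

Thus the change-point is found exactly above $c_*\log d$, while below it even the fraction $\theta$ cannot be estimated consistently.

In Example~\ref{ex:shift} there are two decoys, and \eqref{eq:cstar} becomes
\[
c_*=\sup_{0<\lambda\le1}\frac{2\{\lambda(1-\beta)-\beta\}}{(1-\theta)\lambda(1+\lambda)}
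=\begin{cases}(1-2\beta)/(1-\theta),&1/4\le\beta<1/2,\\[2pt]2(1-\sqrt\beta)^2/(1-\theta),&0<\beta<1/4.\end{cases}
\]
This is the classical sparse mixture boundary (Ingster, 1997; Donoho and Jin, 2004; see also Cai and Wu, 2014). The method attains it without using normality.

Example~\ref{ex:spin} shows an effect of unchanged dependence. Let $z$ be the decoy with three parts. The numerator in \eqref{eq:cstar} is at most $\lambda_z$. Jensen's inequality, followed by Pinsker's inequality for one pair, gives $\Lambda_e(\lambda)\ge\lambda_za^2/2$. Hence $c_*\le2/a^2$ for every $b>0$. If $a=0$, the choice $\lambda_z=1$ gives $c_*\ge1/\log(1+b^2)$, which diverges as $b\to0$. So pairwise dependence that never changes keeps the critical constant bounded, however weak the three-way change is.

\section{Concluding remarks}

For independent blocks, we have replaced the marginal condition for HDLSS consistency by a divergence that governs both achievability and impossibility. This also answers the question of choosing blocks in that model: no configuration has to be selected, and a bound on the block size is enough.

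The results have limits. Optimality is proved under (A2), and under general weak dependence we treat only marginal changes. The polynomial factor in Theorem~\ref{thm:main} has a large degree, so the theorem is informative only when $n$ is small relative to $d$. The method visits all $k$-tuples of coordinates, and we make no claim about its numerical performance at moderate dimensions. It would be useful to remove the polynomial factor and to extend the converse to overlapping blocks.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A. and Pan, S. (2011). Competitive closeness testing. \emph{Proc. COLT}.

Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{J. Mach. Learn. Res.} 20.

Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131.

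Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60.

Chakraborty, S., Wang, R. and Zhang, X. (2021). High-dimensional change-point detection using generalized homogeneity metrics. arXiv:2105.08976.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.} 43.

Dawn, T., Roy, A., Manna, A. and Ghosh, A. K. (2025). Some clustering-based change-point detection methods applicable to high dimension, low sample size data. \emph{J. Statist. Plann. Inference}; arXiv:2111.14012.

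Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.

Ghoshal, S., Banerjee, B. and Ghosh, A. K. (2025). On high-dimensional change-point detection based on pairwise distances. arXiv:2511.10078.

Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150.

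Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.} 109.

Ray Choudhury, J. and Xie, Y. (2026). High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855.

Ruelle, D. (1969). \emph{Statistical Mechanics: Rigorous Results}. Benjamin.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Villani, L. and Yang, D. (2026). Planted matchings in random hypergraphs. arXiv:2612.05323.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. \emph{Bernoulli} 27.
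\endgroup

\section{Appendix}

\subsection{Appendix A: Auxiliary results}

The letter $C$ denotes constants that depend only on $k$, and under (A2) also on $\varepsilon$. Write $\bar\kappa=\kappa+\kappa'$, and write $f(o)$ for the sum of a function $f$ over a set $o$ of tuples. A tuple of coordinates has at most $k!$ extensions of a given length inside its block. Hence, for nonempty $S$,
\begin{equation}\label{eq:marg}
\sum_{\x_{S^c}}\kappa(\x)\le k!\,\kappa(\x_S).
\end{equation}
The same holds for $\kappa'$, and for integrals. In particular, the tuples with a subtuple in a set $\mathcal B$ have $\bar\kappa$-mass at most $C\bar\kappa(\mathcal B)$.

We use the convolution algebra of Ruelle (1969). For symmetric functions on tuples of length $0,\ldots,k$, put
\[
(f*g)(\x)=\sum_{S\subseteq\{1,\ldots,j\}}f(\x_S)g(\x_{S^c}).
\]
This product is commutative and associative, and its unit $1$ is the indicator of the empty tuple. If $f(\emptyset)=0$, then $f^{*(k+1)}=0$. So $\exp f$, $\log(1+f)$ and $(1+f)^{-1}$ are finite series that obey the usual identities, and $(\exp f)(\x)=\sum_\pi\prod_{S\in\pi}f(\x_S)$. With $N(\emptyset)=1$ and $\kappa(\emptyset)=0$, we have $\hat\kappa=\log\bar N$ and $\rho=\exp\bar\kappa$.

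Let $\rho_0=\exp\kappa$, and let $\|f\|^2=\sum_\x f(\x)^2/\rho_0(\x)$, the sum being over nonempty tuples. We have $\rho_0(\x)\ge\rho_0(\x_S)\rho_0(\x_{S^c})$, and likewise for $\rho$. Therefore
\begin{equation}\label{eq:alg}
\|f*g\|\le C\|f\|\,\|g\|\qquad\text{when }f(\emptyset)=g(\emptyset)=0 .
\end{equation}

\begin{applem}\label{lem:est}
Assume (A1), and let one of the two splits defining $\Gamma$ be $\sigma_\tau$. Fix $L$ and $\eta\in(0,1)$, and put $R=M_L/\eta$. With probability at least $1-3\eta$,
\[
\bar N\le R\rho_0\qquad\text{and}\qquad\sum_\x\frac{\{\hat\kappa(\x)-\kappa(\x)\}^2}{w(\x)}\le CR^{2k}.
\]
\end{applem}

\begin{proof}
For nonempty $\x$, let $H_b(\x)$ count the ordered tuples of distinct coordinates of block $b$ with columns $\x$. Let $h_b=\E H_b$. The $H_b$ are independent and have total mass at most $C$. Each $h_b$ is $\Gamma$-invariant, because $\Gamma$ preserves both segments. Also $\kappa=\sum_bh_b$, and $N$ is the $*$-product of the $1+H_b$.

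\emph{Fluctuation.} Put $Y_b=(H_b-h_b)*(1+h_b)^{-1}$. For a set $B$ of blocks, let $Y_B$ be the $*$-product of the $Y_b$ with $b\in B$. Then
\[
W:=N*(\E N)^{-1}-1=\sum_{1\le|B|\le k}Y_B .
\]
The $Y_b$ are independent and centred, so for each orbit $o$ the variables $Y_B(o)$ are orthogonal. The function $|Y_B|$ has total mass at most $C$, which gives $Y_B(o)^2\le C|Y_B|(o)$. Pointwise,
\[
\sum_b\E|Y_b|\le2\sum_b\sum_{m=1}^kh_b^{*m}\le2\sum_{m=1}^k\kappa^{*m},\qquad\kappa^{*m}\le m!\,\rho_0 .
\]
It follows that
\[
\E W(o)^2\le C\sum_{m=1}^k\Big(\sum_b\E|Y_b|\Big)^{*m}(o)\le C\rho_0(o).
\]
Since $\E N$ is invariant, the orbit average of $W$ is $\bar W=\bar N*(\E N)^{-1}-1$. Moreover
\[
\E\|\bar W\|^2=\sum_o\frac{\E W(o)^2}{\rho_0(o)}\le CM_L .
\]
Thus $\|\bar W\|^2\le CR$ with probability at least $1-\eta$. On that event, \eqref{eq:alg} gives
\[
\|\hat\kappa-\log\E N\|^2=\|\log(1+\bar W)\|^2\le CR^k .
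\]

\emph{Bias.} We have $\log\E N-\kappa=\sum_{m=2}^k(-1)^{m-1}m^{-1}\sum_bh_b^{*m}$. Invariance and bounded mass give $h_b\le Cu$, so $\sum_bh_b(\y)^2\le Cu(\y)\kappa(\y)$. For a partition $S_1,\ldots,S_m$ with $m\ge2$, the Cauchy--Schwarz inequality gives
\[
\sum_\x\frac{\big\{\sum_b\prod_lh_b(\x_{S_l})\big\}^2}{\rho_0(\x)}
\le\sum_\x\prod_{l=1}^m\frac{\sum_bh_b(\x_{S_l})^2}{\kappa(\x_{S_l})}\le(CM_L)^m,
\]
because $\sum_\y u(\y)\le M_L$. Hence $\|\log\E N-\kappa\|^2\le CM_L^k$, and $\|\hat\kappa-\kappa\|^2\le CR^k$ on the event above.

\emph{Weights.} Since $\E N\le\rho_0$, Markov's inequality and a union bound over orbits give $\bar N\le R\rho_0$ with probability at least $1-\eta$.

Next, $N(o)\ge\sum_bH_b(o)$, and this sum has mean $\kappa(o)$ and variance at most $k!\,\kappa(o)$. If $\kappa(o)\ge4k!R$, Chebyshev's inequality gives $N(o)\ge\kappa(o)/2$ with probability at least $1-1/R$. Otherwise $\kappa\le4k!R\,u$ on $o$. So $\kappa\le CR(\bar N+u)$ everywhere with probability at least $1-\eta$. In that case $\rho_0\le CR^kw$, and the lemma follows.
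\end{proof}

\begin{applem}\label{lem:gap}
Let $D=\sum_jD_{L,j}$. On the event of Lemma~\ref{lem:est}, $D(i,i')\le CR^{2k}$ if $i$ and $i'$ lie on the same side of the change, and
\[
D(i,i')\ge\frac{\I_L}{CR^k}-CR^{2k}\qquad\text{if }i\le\tau<i'.
\]
\end{applem}

\begin{proof}
Write $\x'=\x^{ii'}$. Let $D^\circ$ be $D$ with $\kappa$ in place of $\hat\kappa$ and the same denominators. The triangle inequality and Lemma~\ref{lem:est} give $|\sqrt D-\sqrt{D^\circ}|\le CR^k$. If $i$ and $i'$ are on the same side, then $D^\circ=0$.

Now let $i\le\tau<i'$. Since $\kappa$ is invariant under permutations within the segments, $\I_L$ is unchanged if $\kappa'(\x)$ is taken to be $\kappa(\x')$. We make this choice.

Call $\y$ \emph{light} if $\bar\kappa(\y)<u(\y)+u(\y')$. Light tuples have $\bar\kappa$-mass at most $2M_L$. Since $(\kappa-\kappa')^2/\rho\le\bar\kappa$, inequality \eqref{eq:marg} shows that tuples with a light subtuple contribute at most $CM_L$ to $\I_L$.

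For every other $\x$ and every nonempty $S$, both $(\bar N+u)(\x_S)$ and $(\bar N+u)(\x'_S)$ are at most $2R\rho(\x_S)$. Hence $w(\x)+w(\x')\le CR^k\rho(\x)$. This gives $D^\circ\ge(\I_L-CM_L)/(CR^k)$, and the claim follows from $D\ge D^\circ/2-CR^{2k}$.
\end{proof}

The next lemma is the key to the converse. It is a fixed-size analogue of the Fock space identity of Last and Penrose (2011), adapted to points that arrive in clusters.

Take a random multiset of at most $k$ points and delete each point independently with probability $\varepsilon$. Call the result a \emph{cluster}, and let $\nu$ be its law. Let $X_r$ be the union, with multiplicities, of $r$ independent clusters. Let $\kappa_\nu$ be $s$ times the mean measure of the ordered tuples of distinct members of a cluster. For a function $G$ of multisets and a multiset $K$, put $\Delta_KG(X)=G(X+K)-G(X)$.

\begin{applem}\label{lem:chaos}
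Let $|G|\le1$ and $a(\x)=\E\,\Delta_{x_1}\cdots\Delta_{x_j}G(X_{s-1})$, where $j\le k$. For every partition $\pi$ of $\{1,\ldots,j\}$,
\[
\int a(\x)^2\prod_{S\in\pi}\kappa_\nu(d\x_S)\le C .
\]
\end{applem}

\begin{proof}
Let $\pi=\{S_1,\ldots,S_m\}$, and put
\[
g(K_1,\ldots,K_m)=\E G(X_{s-1}+K_1+\cdots+K_m),\qquad
b(K_1,\ldots,K_m)=\E\,\Delta_{K_1}\cdots\Delta_{K_m}G(X_{s-1}).
\]
Let $g_0$ be $g$ centred under $\nu$ in each argument. It is the kernel of order $m$ in the orthogonal decomposition (Hoeffding, 1948) of $G(X_{s-1+m})$. Hence $\binom{s-1+m}{m}\int g_0^2\,d\nu^{\otimes m}\le1$.

The function $b$ is the alternating sum of $g$ over all ways of replacing arguments by $\emptyset$. This operation annihilates any function that omits an argument, so we may replace $g$ by $g_0$ in the sum. Since $\nu(\{\emptyset\})\ge\varepsilon^k$, we get
\begin{equation}\label{eq:b}
s^m\int b^2\,d\nu^{\otimes m}\le C .
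\end{equation}

The difference operators commute, and $1+\Delta_K=\prod_{x\in K}(1+\Delta_x)$. Inclusion--exclusion therefore gives
\[
\prod_{l\in S}\Delta_{x_l}=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}\Delta_{\x_T}.
\]
So $a(\x)$ is a signed sum of at most $2^k$ terms $b(\x_{T_1},\ldots,\x_{T_m})$ with $\emptyset\ne T_l\subseteq S_l$. By \eqref{eq:marg}, it suffices to bound $\int b^2\prod_l\kappa_\nu(d\x_{T_l})$.

Given that a specified set of points survives deletion, it is the whole cluster with probability at least $\varepsilon^k$. Thus $\int f\,d\kappa_\nu\le k!\,\varepsilon^{-k}s\int f\,d\nu$ for symmetric $f\ge0$. Apply this in each of the $m$ arguments and use \eqref{eq:b}.
\end{proof}

\subsection{Appendix B: Proofs of the results in Sections 2 and 3}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:level}}]
We use the tournament counting argument of Barber et al.\ (2021). Fix $t$ and $x>0$. Let there be $Q$ splits with part sizes $t$ and $n-t$. Call one of them strong if it fails to beat at most $xQ$ of them, and let $r$ be the number of strong splits.

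Among the $r^2$ ordered pairs of strong splits, the first member fails to beat the second in at least $r^2/2$. So $r^2/2\le rxQ$, that is, $r\le2xQ$. The construction is equivariant under row permutations. By exchangeability, all $Q$ splits are then equally likely to be strong, and $\P(p_t\le x)\le2x$. Take $x=\alpha/(2n)$ and sum over $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix a split $\tilde\sigma\ne\sigma_\tau$. Apply Lemmas~\ref{lem:est} and \ref{lem:gap} at each level $l$ with $\eta/M_l$ in place of $\eta$, so that $R=R_l=M_l^2/\eta$. Since $\sum_lM_l^{-1}\le1$, their conclusions hold at all levels with probability at least $1-3\eta$.

On this event, $\varphi(i,i')\le C_1\eta^{-2k}$ for all pairs on the same side of the change, where $C_1\ge1$ depends only on $k$. For pairs on opposite sides, the hypothesis with a large enough $C$ gives $D(i,i')>k(C_1R_L^{2k})^k$ at level $L$, because $3k^2\ge2k^2+k$. Hence
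\[
\varphi(i,i')\ge M_L^{-4k}\{D(i,i')/k\}^{1/k}>C_1\eta^{-2k}.
\]
The split $\tilde\sigma$ separates some pair on the same side of the change. So $\sigma_\tau$ beats $\tilde\sigma$ with probability at least $1-3\eta$.

(a) Take a union bound over the splits $\sigma_t$ with $t\ne\tau$.

(b) We have $p_\tau\le2/\binom n\tau+V$, where $V\ge0$ accounts for the splits other than $\sigma_\tau$ and $\E V\le3\eta$. The first term is at most $\alpha/(4n)$. Markov's inequality gives $\P\{V>\alpha/(4n)\}\le12n\eta/\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:marg}}]
For a column $x$ with entries $x(1),\ldots,x(n)$, put
\[
f(x)=1\{x(\tau-1)=x(\tau)\}+1\{x(\tau+1)=x(\tau+2)\}.
\]
Let $P_q$ and $Q_q$ be the discretised marginals of coordinate $q$ before and after the change. Then
\[
\sum_xf(x)\{\kappa(x)-\kappa'(x)\}=\sum_q\big(\|P_q\|_2^2+\|Q_q\|_2^2-2\langle P_q,Q_q\rangle\big)=\mathcal E_L .
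\]
Since $\sum_xf(x)^2\rho(x)\le8d$, the Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
Compare $\sigma_\tau$ with another split, and fix a level. For a single column $x$, let $\kappa(x)=\E N(x)$. This function is $\Gamma$-invariant.

The joint law of two columns is a product over rows. Its total variation distance from the product of its marginals is therefore at most the sum of the corresponding distances for the $n$ rows. The covariance assumption now gives $\mathrm{Var}\,N(x)=o(d^2)$. Hence, for $\x\in\Omega^j$,
\[
N(\x)=\prod_lN(x_l)+O(d^{j-1})=\prod_l\kappa(x_l)+o_P(d^j).
\]
The last expression also holds for $\bar N$. By \eqref{eq:khat}, $\hat\kappa=\kappa+o_P(d)$ for $j=1$, and $\hat\kappa=o_P(d^j)$ for $j\ge2$.

For a pair on the same side of the change, \eqref{eq:crude} gives $D_{l,j}=o_P(d^j)$ at each fixed level $l$. Since $D_{l,j}\le Cd^j$ at all levels and $M_l\to\infty$, we get $\varphi=o_P(d)$. For a pair on opposite sides, the argument of Lemma~\ref{lem:marg}, with the rows relabelled within the segments, gives
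\[
D_{L,1}\ge\frac{\{\mathcal E_L+o_P(d)\}^2}{8(d+M_L)}.
\]
So $\varphi/d$ is bounded away from zero with probability tending to one. There are finitely many splits, so $\sigma_\tau$ beats all the others with probability tending to one. Both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The columns are in random order, so it suffices to compare the laws of their multiset $X_s$. Let $\nu_0$ be the law of the surviving columns of one block, and let $\nu_1$ be its image under the exchange of rows.

(a) Put $\nu_t=(1-t)\nu_0+t\nu_1$ and $\kappa_t=(1-t)\kappa+t\kappa'$. Each $\nu_t$ is a cluster law as in Lemma~\ref{lem:chaos}, with $\kappa_{\nu_t}=\kappa_t$. Fix $G$ with $|G|\le1$, and let $a_t$ be the function of that lemma under $\nu_t$. Then $|a_t|\le2^k$ and $\int a_t^2\exp\kappa_t\le C$, the exponential being taken in the convolution algebra. Differentiating the product measure and expanding $\Delta_K$ gives
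\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E_tG(X_s)=s\int\E_t\Delta_KG(X_{s-1})\,(\nu_1-\nu_0)(dK)
=\sum_{j=1}^k\frac1{j!}\int_{(\R^n)^j}a_t\,(\kappa'-\kappa).
\end{equation}

Call $\y$ \emph{unbalanced} if
\[
\min(\kappa,\kappa')(\y)<\bar\kappa(\y)/4\qquad\text{and}\qquad\bar\kappa(\y)\ge\prod_{S\in\pi}\bar\kappa(\y_S)\ \text{ for all }\pi .
\]
For such $\y$ we have $|\kappa-\kappa'|\ge\bar\kappa/2$ and $\rho\le C\bar\kappa$. Unbalanced tuples thus have $\bar\kappa$-mass at most $C\I$. By \eqref{eq:marg}, tuples with an unbalanced subtuple contribute at most $C\I$ to \eqref{eq:deriv} in absolute value.

For any other $\x$ with $\rho(\x)>0$, choose $\pi$ to maximise $\prod_{S\in\pi}\bar\kappa(\x_S)$. By maximality, each $\x_S$ with $S\in\pi$ satisfies the second condition above. It must then violate the first, so $\kappa_t(\x_S)\ge\bar\kappa(\x_S)/4$. Consequently $\rho(\x)\le C(\exp\kappa_t)(\x)$ for every $t$. By the Cauchy--Schwarz inequality, these tuples contribute at most
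\[
C\Big(\int a_t^2\exp\kappa_t\Big)^{1/2}\sqrt\I\le C\sqrt\I .
\]
Integrating over $t$ gives $\delta_{n,\tau}\le C(\sqrt\I+\I)$. Since also $\delta_{n,\tau}\le1$, part (a) follows.

(b) It suffices to consider a subsequence along which, for each of the finitely many columns $x$, $\bar\kappa(x)$ is either bounded or tends to infinity. Call $x$ rare in the first case. A block contains a rare column with probability at most $\min\{1-\varepsilon^k,O(1/s)\}$. Under both laws, the probability that no rare column occurs is therefore bounded away from zero. It is enough to prove the claim for the laws conditioned on this event. If all columns are rare, both conditional laws give the empty multiset and we are done.

Otherwise $s\to\infty$. After conditioning, the blocks remain independent and identically distributed, and the mean count of each column changes by $O(1)$. For the remaining columns, boundedness of $\I$ gives $\kappa(x)-\kappa'(x)=O(\bar\kappa(x)^{1/2})$.

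Let $\nu^\circ$ put mass $\bar\kappa(x)/(4ks)$ on each remaining singleton $\{x\}$, and the rest of its mass, at least $1/2$, on $\emptyset$. We have $\nu_0(\{x\})\ge\varepsilon^k\kappa(x)/s$, and likewise for $\nu_1$ and $\kappa'$. So both conditional cluster laws eventually dominate $\varepsilon^k\nu^\circ$. Couple the two models so that the same $m\sim\mathrm{Bin}(s,\varepsilon^k)$ blocks are drawn from $\nu^\circ$. The vectors of column counts are then $V+U$ and $V+U'$, where, given $(m,U,U')$, the vector $V$ is multinomial with parameters $m$ and $\nu^\circ$.

The variances of $U_x$ and $U'_x$ are $O(\bar\kappa(x))$, and their means differ by $O(\bar\kappa(x)^{1/2})$. Thus, for some constant $C'$, with probability at least $1/2$ we have $m\ge\varepsilon^ks/2$ and $|U_x-U'_x|\le C'\bar\kappa(x)^{1/2}$ for all $x$. On this event, every cell of the multinomial has a diverging mean, and the shift $U-U'$ moves it by at most a constant times the square root of that mean. By Stirling's formula, the probabilities of any two outcomes within such distances of the mean have a bounded ratio. So the conditional laws of $V+U$ and $V+U'$ have an overlap bounded away from zero. This proves (b).

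(c) Any placement of the $\tau$ rows with law $F_1$ is reached by at most $n$ exchanges of an $F_1$ row with an $F_2$ row. Each exchange moves the law by $\delta_{n,\tau}$. The data are therefore within $n\delta_{n,\tau}$ of their randomly permuted version, which is exchangeable. For the second claim, delete row $\tau+1$. The original law becomes that of $n-1$ observations with change-point $\tau$. The exchanged law becomes that with change-point $\tau-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Theorem~\ref{thm:lower}(c) forces $\delta_{n,\tau}\to1$. By Theorem~\ref{thm:lower}(b), $\I$ has no bounded subsequence. Apply Theorem~\ref{thm:main} at a level where $\I_L=\I$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
In this proof, constants may depend on the patterns and on $L$. Write $P_z=p_{1,z}^{\otimes\tau}\otimes p_{2,z}^{\otimes(n-\tau)}$. On tuples of length $j$,
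\begin{equation}\label{eq:pat}
\kappa=\sum_em_eP_e,\qquad\rho_0=\sum_zm_zP_z,
\end{equation}
where the sums run over patterns and decoys of size $j$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Lambda_e(\lambda)\ge\sum_z\lambda_z\sum_i\theta_i\,\KL(p_{i,e}\|p_{i,z}).
\end{equation}
A changed pattern $e$ of smallest size is not a product of smaller patterns. For it, \eqref{eq:jensen} is at least a positive multiple of $1-\lambda_e$, while the numerator in \eqref{eq:cstar} is at most $k(1-\lambda_e)$. Hence $c_*<\infty$.

\emph{A lower bound on $\I_L$.} Take $L$ so large that any two of the finitely many laws $p_{i,z}$ that differ still differ after discretisation. Discard the $\mu$-null cells, and write $p^L_{i,z}$ for the discretised laws. These are strictly positive, so $\kappa'\le C\kappa$ and $\rho\le C\rho_0$.

Fix a changed pattern $e$ of size $j$, and a pair $T=(T_1,T_2)$ of strictly positive laws on $A_L^j$. Put $J(T,z)=\sum_i\theta_i\KL(T_i\|p^L_{i,z})$. We claim that
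\begin{equation}\label{eq:types}
\I_L\ge\min_z\frac{m_e^2}{m_z}\exp\big[n\{J(T,z)-2J(T,e)\}-o(n)\big].
\end{equation}
Since $e$ is changed, there are $y,y'\in A_L^j$ for which
\[
\zeta_f=p^L_{1,f}(y)p^L_{2,f}(y')-p^L_{1,f}(y')p^L_{2,f}(y)
\]
is nonzero at $f=e$. Consider tuples whose rows $\tau$ and $\tau+1$ are $y$ and $y'$. Let $v=(v_1,v_2)$ record the letter counts in the earlier and later rows. For these tuples,
\[
\kappa-\kappa'=\sum_fm_f\zeta_f\chi_f(v),\qquad\chi_f(v)=\prod_{i=1}^2\prod_{\xi\in A_L^j}p^L_{i,f}(\xi)^{v_i(\xi)} .
\]

We must exclude cancellation in this sum. On the lattice of integer vectors $h=(h_1,h_2)$ in which each $h_i$ sums to zero, the $\chi_f$ are distinct multiplicative characters. They are therefore linearly independent. So there are finitely many fixed lattice vectors $h^{(l)}$ and numbers $\omega_l$ with $\sum_l\omega_l\chi_f(h^{(l)})=1\{f=e\}$. It follows that $|\kappa-\kappa'|\ge m_e\chi_e(v)/C$ at one of the count vectors $v+h^{(l)}$.

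Choose $v$ with $v_i/n\to\theta_iT_i$. For large $n$, all the vectors $v+h^{(l)}$ are nonnegative. By Stirling's formula, the set of tuples with any one of these count vectors has $P_z$-probability $\exp\{-nJ(T,z)+o(n)\}$, for every $z$. Summing $(\kappa-\kappa')^2/\rho$ over the selected set and using \eqref{eq:pat} proves \eqref{eq:types}.

(a) Among the changed patterns with $c_e=c_*$, choose $e$ of smallest size. We first show that
\[
g(\lambda):=2\beta_e-\sum_z\lambda_z\beta_z+c\Lambda_e(\lambda)>0\quad\text{for all }\lambda .
\]
Since $c>c_e$, this can fail only if $\Lambda_e(\lambda)=0$ and $\sum_z\lambda_z\beta_z=2\beta_e$. By \eqref{eq:jensen}, $e$ then has the same laws as a decoy with exponent at least $2\beta_e$, which must have two or more parts. One of its factors, say $f$, is changed, and $\beta_f\ge\beta_e$ because $f$ is a marginal of $e$. Extending the decoys of $f$ by the other factors preserves the denominator in \eqref{eq:cstar} and does not decrease the numerator. Thus $c_f\le c_e$, contrary to the choice of $e$.

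Let $g_L$ be $g$ for the discretised laws. Then $\min_\lambda g_L(\lambda)>0$ for all large $L$. Otherwise, $g_L(\lambda_L)\le0$ along a subsequence on which $\lambda_L\to\lambda$. The discretised densities converge almost everywhere to their positive limits, by martingale convergence. Fatou's lemma would then give $g(\lambda)\le0$.

Fix such an $L$. The Gibbs variational formula gives
\[
g_L(\lambda)=\max_T\sum_z\lambda_z\big[2\beta_e-\beta_z+c\{J(T,z)-2J(T,e)\}\big].
\]
The sum is continuous and linear in $\lambda$. It is concave in $T$, being a positive combination of entropies plus an affine function. Both domains are compact and convex, so the minimum over $\lambda$ and the maximum over $T$ may be interchanged (Sion, 1958). Hence there is a $T$ for which every bracket is positive. By continuity, $T$ can be taken strictly positive.

Now \eqref{eq:types} gives $\I_L\ge d^\gamma$ for some $\gamma>0$ and all large $d$. Since $n=O(\log d)$, Theorem~\ref{thm:main} applies with $\eta=n^{-2}$. Its condition $\binom n\tau\ge8n/\alpha$ holds eventually, because $\theta\in(0,1)$.

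(b) Take a smallest changed pattern $e$ with $m_e\asymp d$. Its size is at most two, and it is not a product of smaller patterns. Use \eqref{eq:types} with $T=(p^L_{1,e},p^L_{2,e})$. A decoy with one part has $m_z=O(d)$. A decoy with two parts has $m_z=O(d^2)$ and $J(T,z)>0$. Hence, for some $\gamma>0$,
\[
\I_L\ge\exp\{-o(n)\}\min\{d,\exp(\gamma n)\}.
\]
This eventually exceeds every power of $n$, and Theorem~\ref{thm:main} applies as before.

(c) Choose $c$ with $\limsup n/\log d<c<c_*$. For each changed $e$, choose $\lambda=\lambda^{(e)}$ with
\[
c\Lambda_e(\lambda)<\sum_z\lambda_z\beta_z-2\beta_e .
\]
Only changed patterns contribute to $\kappa-\kappa'$. The function $\rho$ is invariant under the exchange of rows, and $\rho\ge\rho_0\ge\prod_z(m_zP_z)^{\lambda_z}$. Therefore
\[
\I\le C\sum_{e\text{ changed}}\frac{m_e^2}{\prod_zm_z^{\lambda_z}}
\Big(\int p_{1,e}^2\prod_zp_{1,z}^{-\lambda_z}\Big)^{\tau}
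\Big(\int p_{2,e}^2\prod_zp_{2,z}^{-\lambda_z}\Big)^{n-\tau}.
\]
The integrals are finite, because $\Lambda_e(\lambda)<\infty$ and each is at least one. So for some small $\gamma>0$ and all large $d$, we have $\I\le d^{-2\gamma}$, uniformly over sample sizes $n$ and $n+1$ and change-points $t$ with $|t-\theta n|\le2\gamma n$.

By Theorem~\ref{thm:lower}(a), $\delta_{n,t}$ and $\delta_{n+1,t}$ are $O(d^{-\gamma})$ in this range. As in the proof of Theorem~\ref{thm:lower}(c), the laws with these change-points, and all their row permutations, are then within $O(nd^{-\gamma})=o(1)$ of one another. This proves the second claim.

Finally, given the random pair $(F_1,F_2)$, draw all rows independently from $\theta F_1+(1-\theta)F_2$. This is a mixture of laws that satisfy $H_0$. The number of rows drawn from $F_1$ is within $\gamma n$ of $\theta n$ with probability tending to one. Hence this mixture is within $o(1)$ of the law with change-point $\tau$, which proves the first claim.
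\end{proof}

\end{document}
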